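\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.55cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\C}{\mathcal L}
\newcommand{\bX}{\bm X}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bg}{\bm g}
\newcommand{\bs}{\bm s}
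\newcommand{\bu}{\bm u}
\newcommand{\be}{\bm e}
\newcommand{\bd}{\bm\delta}
\allowdisplaybreaks

\title{A Short Convergence Proof for AdaGrad-Diff\\ in Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Adaptive gradient methods choose their stepsizes without knowing how smooth the objective is. AdaGrad-Diff does so block by block, from the differences of consecutive gradients. Bojovi\'c, Salzo and Pontil proved that, on composite convex problems in Hilbert spaces with a Lipschitz-continuous gradient, its iterates converge weakly to a minimizer and their averages have objective gap $\mathcal O(n^{-1})$, with no boundedness assumption. We prove this theorem in about one page. A sign argument shows that the weights stay bounded. Dividing the metric by the product of the weights then gives a nonincreasing energy, from which both conclusions follow. The proof needs no regret bound, descent lemma, cocoercivity inequality or quasi-Fej\'er theorem, and it allows any nondecreasing unbounded function in place of the square root in the stepsize. We also give short proofs of the accompanying H\"older-smooth and stochastic bounds, with the original constants in the rates.
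\end{abstract}

\section{Introduction}

The proximal gradient method is the basic first-order scheme for the problem
\begin{equation}\label{eq:problem}
\min_{\bx\in\bX}F(\bx):=f(\bx)+\varphi(\bx),
\end{equation}
in which both terms are convex and $\varphi$ is handled through its proximity operator. Its classical theory asks for a stepsize below a threshold set by the smoothness of $f$, which one seldom knows. AdaGrad \citep{duchi} instead gives the $i$-th block of variables a stepsize $\eta/w_i^n$, where the weight $w_i^n$ grows with the gradients seen so far. On composite problems these weights can grow too quickly, because $\nabla f$ may be nonzero at the solution. AdaGrad-Diff \citep{bsp} corrects this by feeding the weights with differences of consecutive gradients.

The central convergence result of \citet{bsp}, their Theorem~3.12, concerns exact Lipschitz-continuous gradients. For every $\eta>0$ and every starting point, the iterates converge weakly to a minimizer, and the objective gap at their average is $\mathcal O(n^{-1})$. Its proof draws on five lemmas, seven propositions, the stochastic rate theorem of the same paper, and the variable metric theory of \citet{cv}. Our purpose is to prove it directly.

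\paragraph{From an Increasing Metric to a Decreasing One.}
Two obstacles separate this theorem from the textbook case. First, the stepsizes may stay above the classical threshold forever, so each step carries an error. In each block, this error is the squared gradient difference \emph{divided by the weight}. The progress of the step, on the other hand, is at least a \emph{fixed} multiple of the squared gradient difference, by the definition of Lipschitz continuity. A block with unbounded weight would therefore drive the objective to $-\infty$. Second, the metric increases, so distances to a solution do not telescope. After division by the product of its weights, however, the metric decreases. We obtain an energy that drops at each step by a fixed multiple of the objective gap, and the theorem follows.

\subsection{Related Work}

Stepsizes built from gradient differences were analyzed by \citet{rodomanov} for a scalar weight and a bounded domain. The block-wise method and the theorems proved below are due to \citet{bsp}. We know of no proof of their weak convergence theorem other than theirs. For AdaGrad with $\varphi=0$ in finite dimension, convergence of the iterates was shown by \citet{tp} and extended to generalized smoothness by \citet{bl}. These last three works all establish a summability property and then invoke \citet{cv}. We also begin with summability, and we keep the one-step inequality of \citet{bsp}, along with their idea of testing it both at the current iterate and at a minimizer.

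Our other tools have precedents as well. \citet{am} argue by contradiction that a scalar adaptive stepsize has a positive limit. \citet{liu} divide by the scalar weight to analyze AdaGrad-Norm on $\R^d$, and a product of weights enters their bound for diagonal AdaGrad. Adding the tail of a summable error to a distance is a standard device for quasi-Fej\'er sequences, and the uniqueness argument for cluster points is that of \citet{opial}. The stochastic rates rest on a self-bounding argument, as in \citet{levy} and \citet{bsp}. Each of these steps is carried out in full below.

\subsection{Contributions}

\begin{itemize}[leftmargin=3ex]
\item We obtain summability of the squared gradient differences from the sign of the coefficients of one series. This removes the cocoercivity inequality, the threshold times of the blocks, and the nonlinear inequality solved in \citet[Proposition~4.12]{bsp}.

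\item We derive the rate and weak convergence from the same energy. The original proof reaches the rate through the stochastic regret analysis, and identifies cluster points by constructing vanishing subgradients. Neither argument is needed here, nor is the quasi-Fej\'er theorem. The proof covers a whole family of stepsize rules (Remark~\ref{rem:rules}).

\item We recover the remaining bounds of that paper in a few more paragraphs. For the deterministic H\"older bound we avoid all case distinctions between blocks. For the stochastic rates we follow the original strategy, condensed into one pathwise telescoping sum and one use of H\"older's inequality.
\end{itemize}

\subsection{Organization of the Paper}

Section~\ref{sec:results} describes the method and states the results. The main theorem is proved in Section~\ref{sec:main}, using only Lemma~\ref{lem:basic}. Sections~\ref{sec:holder} and~\ref{sec:stoch} treat the other bounds. The Appendix shortens the proof of the lower bound for AdaGrad that motivates the method.

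\subsection{Notation}

Throughout, $\N=\{0,1,\dots\}$, $[d]=\{1,\dots,d\}$, and $\bX=X_1\oplus\dots\oplus X_d$ is a direct sum of real Hilbert spaces, with elements $\bx=(x_i)_{i\in[d]}$. The metric with weights $w_1,\dots,w_d>0$ is the operator $W\bx=(w_ix_i)_{i\in[d]}$, and $\norm{\bx}_W^2=\sum_iw_i\norm{x_i}^2$. The symbol $\rightharpoonup$ stands for weak convergence, and $\bar\bx^n=n^{-1}\sum_{k=1}^n\bx^k$.

\section{AdaGrad-Diff and its Guarantees}\label{sec:results}

We work under the hypotheses of \citet{bsp}. The first is always in force.

\begin{assumption}\label{ass:problem}
In \eqref{eq:problem}, $f\colon\bX\to\R$ is convex, $\varphi\colon\bX\to\left]-\infty,+\infty\right]$ is proper, convex and lower semicontinuous, and $F$ attains its minimum $F_\star$.
\end{assumption}

\begin{assumption}\label{ass:holder}
The function $f$ is differentiable, and there are $L>0$ and $\nu\in\left]0,1\right]$ such that $\norm{\nabla f(\bx)-\nabla f(\by)}\le L\norm{\bx-\by}^\nu$ for all $\bx,\by\in\bX$.
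\end{assumption}

At step $n$ an oracle returns an estimate $\bg^n$ of $g(\bx^n)$, where $g(\bx)\in\partial f(\bx)$ is a fixed selection of subgradients. The oracle is \emph{deterministic} if $\bg^n=g(\bx^n)$. We write
\[
D_f(\bx,\by)=f(\bx)-f(\by)-\pair{g(\by)}{\bx-\by}\ge0.
\]

\begin{algorithm}[AdaGrad-Diff]\label{alg}
Choose $\bx^0\in\bX$ and $\eta,\varepsilon>0$, and put $\bg^{-1}=0$. For $n\in\N$, let $W_n$ be the metric with weights
\[
w_i^n=\varepsilon+\Big(\sum_{k=0}^n\norm{g_i^k-g_i^{k-1}}^2\Big)^{1/2}\qquad(i\in[d]),
\]
and set
\[
\bx^{n+1}=\argmin_{\bx\in\bX}\Big\{\pair{\bg^n}{\bx}+\varphi(\bx)+\frac1{2\eta}\norm{\bx-\bx^n}_{W_n}^2\Big\}.
\]
\end{algorithm}

The statements of this section refer to these sequences. The main one is Theorem~3.12 of \citet{bsp}, together with the summability properties behind it.

\begin{theorem}[Lipschitz-smooth Case]\label{thm:main}
Suppose that Assumption~\ref{ass:holder} holds with $\nu=1$ and that the oracle is deterministic. Then
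\[
\sum_{n\ge0}\norm{\bg^{n+1}-\bg^n}^2<+\infty,\qquad
\sum_{n\ge1}\big(F(\bx^n)-F_\star\big)<+\infty,\qquad
F(\bar\bx^n)-F_\star=\mathcal O(n^{-1}),
\]
and $(\bx^n)_{n\in\N}$ converges weakly to a minimizer of $F$.
\end{theorem}

For a general exponent, the weights grow at most like $n^{(1-\nu)/2}$.

\begin{theorem}[Growth of the Accumulation]\label{thm:growth}
Under Assumption~\ref{ass:holder}, with a deterministic oracle, $\sum_{k=1}^n\norm{\bg^k-\bg^{k-1}}^2=\mathcal O(n^{1-\nu})$.
\end{theorem}

The last result allows noise of the following kind.

\begin{assumption}\label{ass:oracle}
We have $\bg^n=\hat g(\bx^n,\zeta_n)$, where $\hat g$ is measurable and the $\zeta_n$ are independent copies of a random variable $\zeta$. For some $\bx^\star\in\argmin F$, $\C,\sigma\ge0$ and $q\in[0,1]$, every $\bx\in\bX$ satisfies
\[
\EE[\hat g(\bx,\zeta)]=g(\bx),\qquad
\EE\norm{\hat g(\bx,\zeta)-g(\bx)}^2\le\C D_f(\bx,\bx^\star)^q+\sigma^2.
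\]
\end{assumption}

Whenever Assumption~\ref{ass:holder} is made, we take
\[
q=\frac{2\nu}{1+\nu},\qquad K=\Big(\frac{1+\nu}{\nu}\Big)^qL^{\frac2{1+\nu}}.
\]

\begin{theorem}[Stochastic Rates]\label{thm:stoch}
Under Assumption~\ref{ass:oracle}, define for $n\ge1$
\[
\Delta_n=\max_{0\le k\le n}\max_{i\in[d]}\norm{x_i^k-x_i^\star}^2,\quad
R_n=\Big(\EE\Big[\Big(\eta+\frac{5\Delta_n}{2\eta}\Big)^2\Big]\Big)^{1/2},\quad
a=\frac{\EE\norm{\bx^0-\bx^\star}_{W_0}^2}{2\eta}.
\]
The bounds
\[
\sum_{k=1}^n\EE\norm{\bg^k-\bg^{k-1}}^2\le B_n^2
\qquad\text{and}\qquad
\EE[F(\bar\bx^n)-F_\star]\le\frac{a+\sqrt d\,R_nB_n}{n}
\]
hold in each of the following cases.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=5ex]
\item The function $f$ is $G$-Lipschitz with $G>0$, $\C=0$, and $B_n=2\sqrt{n(G^2+\sigma^2)}$.
\item Assumption~\ref{ass:holder} holds and
\[
B_n=C_0+C_1n^{\frac{1-\nu}{2(1+\nu)}}+C_2R_n^\nu n^{\frac{1-\nu}2}+\sigma\sqrt{3n}.
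\]
Here $C_0=\sqrt{2\C D_f(\bx^0,\bx^\star)^q}$, $C_1=\sqrt{Ha^q}$, $C_2=d^{\nu/2}H^{(1+\nu)/2}$, and $H$ is the $\ell^{1/(1-q)}$ norm of the vector $(3\C,2K)$, read as the maximum when $q=1$.
\end{enumerate}
If $\sup_n\EE[\Delta_n^2]<+\infty$, the resulting rates are $\mathcal O(n^{-1/2})$ and $\mathcal O(n^{-(1+\nu)/2}+\sigma n^{-1/2})$, respectively.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:growth} is Theorem~3.8(ii) of \citet{bsp}. Since $2\eta a\le\EE[\max_iw_i^0]\norm{\bx^0-\bx^\star}^2$, Theorem~\ref{thm:stoch} contains their Theorems~3.7 and~3.10 and their Proposition~4.10, with the same constants. Their Theorem~3.8(i) restates that proposition with $(\EE\Delta_n)^\nu$ in place of $R_n^{2\nu}$. We prove only the form given in the proposition.
\end{remark}

\section{Convergence Analysis}\label{sec:analysis}

For $n\in\N$ we abbreviate
\[
\bs^n=\bx^{n+1}-\bx^n,\qquad \bd^n=\bg^{n+1}-\bg^n,\qquad D_n=D_f(\bx^n,\bx^{n+1})\ge0.
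\]
The update means that $-\bg^n-\eta^{-1}W_n\bs^n\in\partial\varphi(\bx^{n+1})$, and we have $g(\bx^n)\in\partial f(\bx^n)$. For $\bx\in\dom\varphi$, the two subgradient inequalities read
\begin{align}
2\eta\big(\varphi(\bx^{n+1})-\varphi(\bx)+\pair{\bg^n}{\bx^{n+1}-\bx}\big)
&\le2\pair{W_n\bs^n}{\bx-\bx^{n+1}}\notag\\
&=\norm{\bx^n-\bx}_{W_n}^2-\norm{\bx^{n+1}-\bx}_{W_n}^2-\norm{\bs^n}_{W_n}^2,\label{eq:phi}\\
f(\bx^{n+1})-f(\bx)+D_n
&\le\pair{g(\bx^{n+1})}{\bs^n}+\pair{g(\bx^n)}{\bx^n-\bx}.\label{eq:f}
\end{align}
Adding them gives the one-step estimate of \citet[Lemma~4.2]{bsp}.

\begin{lemma}[The Basic Inequality]\label{lem:basic}
With a deterministic oracle, for all $n\in\N$ and $\bx\in\dom\varphi$,
\begin{equation}\label{eq:basic}
2\eta\big(F(\bx^{n+1})-F(\bx)+D_n\big)+\norm{\bx^{n+1}-\bx}_{W_n}^2
\le\norm{\bx^n-\bx}_{W_n}^2+\eta^2\norm{\bd^n}_{W_n^{-1}}^2.
\end{equation}
\end{lemma}

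\begin{proof}
The right-hand side of \eqref{eq:f} equals $\pair{\bd^n}{\bs^n}+\pair{\bg^n}{\bx^{n+1}-\bx}$. Multiply \eqref{eq:f} by $2\eta$, add \eqref{eq:phi}, and use $2\eta\pair{\bd^n}{\bs^n}\le\norm{\bs^n}_{W_n}^2+\eta^2\norm{\bd^n}_{W_n^{-1}}^2$.
\end{proof}

\subsection{Rate and weak convergence in the Lipschitz-smooth setting}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use \eqref{eq:basic} with the nonnegative term $D_n$ discarded.

\smallskip\noindent\textbf{Step 1: the weights are bounded.}
For $n\ge1$ we have $\bx^n\in\dom\varphi$, so we may take $\bx=\bx^n$ in \eqref{eq:basic}. Since $\norm{\bs^n}_{W_n}^2\ge\varepsilon\norm{\bs^n}^2\ge\varepsilon L^{-2}\norm{\bd^n}^2$, summing gives, for every $N\ge1$,
\begin{equation}\label{eq:sign}
\sum_{i=1}^d\,\sum_{n=1}^N\Big(\frac{\varepsilon}{L^2}-\frac{\eta^2}{w_i^n}\Big)\norm{\delta_i^n}^2\le2\eta\big(F(\bx^1)-F_\star\big).
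\end{equation}
Fix $i$ and let $N\to\infty$. If $\sum_n\norm{\delta_i^n}^2<+\infty$, the inner sum converges, because its coefficients are bounded. Otherwise $w_i^n\to+\infty$, the coefficients tend to $\varepsilon/L^2>0$, and the inner sum tends to $+\infty$. By \eqref{eq:sign}, the second case occurs for no $i$. Hence $\sum_n\norm{\bd^n}^2<+\infty$, and every weight increases to a finite limit.

\smallskip\noindent\textbf{Step 2: the rate.}
Put
\[
P_n=\prod_{i=1}^dw_i^n,\qquad V_n=\frac{W_n}{P_n},\qquad
\Phi_n(\bx)=\norm{\bx^n-\bx}_{V_n}^2+\frac{\eta^2}{\varepsilon^{d+1}}\sum_{k\ge n}\norm{\bd^k}^2.
\]
By Step~1, $\varepsilon^d\le P_n\le P$ for some finite $P$. The weights of $V_n$ are $1/\prod_{j\ne i}w_j^n$. They are nonincreasing and have positive limits, which define a metric $V$. Dividing \eqref{eq:basic} by $P_n$ therefore yields, for every $\bx\in\argmin F$ and $n\in\N$,
\begin{equation}\label{eq:energy}
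\Phi_{n+1}(\bx)+\frac{2\eta}{P}\big(F(\bx^{n+1})-F_\star\big)\le\Phi_n(\bx).
\end{equation}
Summing and using the convexity of $F$, we get
\[
n\big(F(\bar\bx^n)-F_\star\big)\le\sum_{k\ge1}\big(F(\bx^k)-F_\star\big)\le\frac{P\,\Phi_0(\bx)}{2\eta}<+\infty.
\]

\smallskip\noindent\textbf{Step 3: weak convergence.}
By \eqref{eq:energy}, $\Phi_n(\bx)$ converges for each minimizer $\bx$, and $\norm{\bx^n-\bx}_V^2\le\Phi_0(\bx)$, so $(\bx^n)$ is bounded. Since $F(\bx^n)\to F_\star$ and $F$ is convex and lower semicontinuous, every weak sequential cluster point is a minimizer. If $\bx$ and $\by$ are two such points, then
\[
\Phi_n(\bx)-\Phi_n(\by)=\pair{V_n(\by-\bx)}{2\bx^n-\bx-\by}
\]
converges. As $V_n\to V$ in norm, the limit is $-\norm{\bx-\by}_V^2$ along a subsequence converging weakly to $\bx$, and $\norm{\bx-\by}_V^2$ along one converging weakly to $\by$. Thus $\bx=\by$. The bounded sequence $(\bx^n)$ has exactly one weak sequential cluster point, so $\bx^n\rightharpoonup\bx\in\argmin F$.
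\end{proof}

\begin{remark}[Other stepsize rules]\label{rem:rules}
The proof used two facts about the weights: $\varepsilon\le w_i^n\le w_i^{n+1}$, and $(w_i^n)_n$ is bounded exactly when $\sum_n\norm{\delta_i^n}^2<+\infty$. Theorem~\ref{thm:main} therefore holds for
\[
w_i^n=\varepsilon+\psi_i\Big(\sum_{k=0}^n\norm{g_i^k-g_i^{k-1}}^2\Big)
\]
with any nondecreasing unbounded functions $\psi_i\colon\left[0,+\infty\right[\to\left[0,+\infty\right[$, such as $\psi_i(t)=\log(1+t)$.
\end{remark}

\subsection{Growth of the accumulation in the H\"older-smooth setting}\label{sec:holder}

The other two theorems do depend on the square root. From $\norm{\delta_i^k}^2=(w_i^{k+1}-\varepsilon)^2-(w_i^k-\varepsilon)^2$ we get
\begin{equation}\label{eq:weights}
\frac{\norm{\delta_i^k}^2}{w_i^{k+1}}\le2(w_i^{k+1}-w_i^k),\qquad
w_i^n-w_i^0\le\Big(\sum_{k<n}\norm{\delta_i^k}^2\Big)^{1/2},
\end{equation}
where sums over $k<n$ start at $k=0$. We also need a classical inequality \citep[Corollary~3.5.7]{zalinescu}.

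\begin{lemma}\label{lem:coco}
Under Assumption~\ref{ass:holder}, $\norm{\nabla f(\bx)-\nabla f(\by)}^2\le KD_f(\bx,\by)^q$ for all $\bx,\by\in\bX$.
\end{lemma}

\begin{proof}
Let $h=D_f(\cdot,\by)$ and $\bu=\nabla h(\bx)=\nabla f(\bx)-\nabla f(\by)$, and assume $\bu\ne0$. Integrating $\nabla h$ along a segment gives, for $t\ge0$,
\[
0\le h\big(\bx-t\bu/\norm{\bu}\big)\le h(\bx)-t\norm{\bu}+\frac{Lt^{1+\nu}}{1+\nu}.
\]
For $t=(\norm{\bu}/L)^{1/\nu}$ this says $h(\bx)\ge\frac{\nu}{1+\nu}L^{-1/\nu}\norm{\bu}^{2/q}$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Theorem~\ref{thm:main} covers $\nu=1$, so assume $q<1$. Put $S_n=\sum_{k<n}\norm{\bd^k}^2$ and $T_n=\sum_{k<n}D_k$. Lemma~\ref{lem:coco} and H\"older's inequality give
\[
\max_{k<n}\norm{\bd^k}^2\le KT_n^q,\qquad S_n\le Kn^{1-q}T_n^q.
\]
We shift the index of the weight as in \citet[Lemma~14]{gaillard}. By \eqref{eq:weights},
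\[
\sum_{k<n}\frac{\norm{\delta_i^k}^2}{w_i^k}
=\sum_{k<n}\frac{\norm{\delta_i^k}^2}{w_i^{k+1}}+\sum_{k<n}\norm{\delta_i^k}^2\Big(\frac1{w_i^k}-\frac1{w_i^{k+1}}\Big)
\le2\sqrt{S_n}+\frac{KT_n^q}{\varepsilon}.
\]
Summing \eqref{eq:basic} over the steps $1\le k<n$, with $\bx=\bx^k$ at step $k$, we obtain
\[
T_n\le D_0+F(\bx^1)-F_\star+\eta d\sqrt{S_n}+\frac{\eta dK}{2\varepsilon}T_n^q.
\]
As $q<1$, the last term is at most $T_n/2$ plus a constant. Hence $T_n\le C\sqrt{S_n}$ whenever $S_n\ge1$, with $C$ independent of $n$. For such $n$ we have $S_n^{1-q/2}\le KC^qn^{1-q}$, and $(1-q)/(1-q/2)=1-\nu$.
\end{proof}

\subsection{Convergence rates in the stochastic setting}\label{sec:stoch}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
Fix $n\ge1$ and put
\[
\be^k=\bg^k-g(\bx^k),\qquad
Y=\Big(\sum_{k<n}\EE\norm{\bd^k}^2\Big)^{1/2},\qquad
A=\sum_{k<n}\EE\big[F(\bx^{k+1})-F_\star+D_k\big].
\]
In case (i), $\EE\norm{\bg^k}^2\le G^2+\sigma^2$, so $Y\le B_n$. The remaining claims are trivial if $R_n=+\infty$, so assume $R_n<+\infty$. Then $\bx^k$, $\bg^k$ and $\be^k$ are square integrable for $k\le n$. In case (ii) this follows from $\norm{\nabla f(\bx)-\nabla f(\bx^\star)}\le L\norm{\bx-\bx^\star}^\nu$ and $D_f(\bx,\bx^\star)^q\le L^q\norm{\bx-\bx^\star}^{2\nu}$. In particular $Y<+\infty$. Moreover, $\be^k$ has mean zero given $\zeta_0,\dots,\zeta_{k-1}$, and these variables determine $\bx^0,\dots,\bx^k$.

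\smallskip\noindent\textbf{Step 1: $Y$ controls $A$.}
For $k<n$, the variable $\xi_k=\pair{\be^{k+1}}{\bs^k}+\pair{\be^k}{\bx^k-\bx^\star}$ has mean zero. At step $k$ and with $\bx=\bx^\star$, the right-hand side of \eqref{eq:f} equals $\pair{\bd^k}{\bs^k}+\pair{\bg^k}{\bx^{k+1}-\bx^\star}-\xi_k$. Young's inequality in the metric $W_{k+1}$ and \eqref{eq:weights} give
\[
2\eta\pair{\bd^k}{\bs^k}\le\norm{\bs^k}_{W_{k+1}}^2+2\eta^2\sum_i(w_i^{k+1}-w_i^k).
\]
Combining this with \eqref{eq:phi} and \eqref{eq:f}, we find
\begin{align*}
2\eta\big(F(\bx^{k+1})-F_\star+D_k+\xi_k\big)
&\le\norm{\bx^k-\bx^\star}_{W_k}^2-\norm{\bx^{k+1}-\bx^\star}_{W_{k+1}}^2\\
&\quad+\sum_i(w_i^{k+1}-w_i^k)\big[\norm{x_i^{k+1}-x_i^\star}^2+\norm{s_i^k}^2+2\eta^2\big].
\end{align*}
Once the bracket is bounded by $5\Delta_n+2\eta^2$, the right-hand side telescopes in $k$. By \eqref{eq:weights}, $\sum_i(w_i^n-w_i^0)\le(d\sum_{k<n}\norm{\bd^k}^2)^{1/2}$. Taking expectations, and using convexity and the Cauchy--Schwarz inequality, we get
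\begin{equation}\label{eq:AY}
n\,\EE[F(\bar\bx^n)-F_\star]\le A\le a+\sqrt d\,R_nY.
\end{equation}
This settles case (i). It remains to show that $Y\le B_n$ in case (ii).

\smallskip\noindent\textbf{Step 2: $A$ controls $Y$.}
The two terms of $\bd^k=\be^{k+1}+\big(\nabla f(\bx^{k+1})-\nabla f(\bx^k)-\be^k\big)$ are orthogonal in mean square. Lemma~\ref{lem:coco} thus gives
\[
\EE\norm{\bd^k}^2\le\EE\norm{\be^{k+1}}^2+2\,\EE\norm{\be^k}^2+2K\,\EE[D_k^q].
\]
Since $-\nabla f(\bx^\star)\in\partial\varphi(\bx^\star)$, we have $D_f(\cdot,\bx^\star)\le F-F_\star$. Hence, by Assumption~\ref{ass:oracle},
\[
Y^2-C_0^2-3n\sigma^2\le\sum_{k<n}\EE\big[3\C(F(\bx^{k+1})-F_\star)^q+2KD_k^q\big]\le Hn^{1-q}A^q,
\]
where the last step is H\"older's inequality, applied jointly to the sum over $k$, the expectation and the two summands. Inserting \eqref{eq:AY} and using the subadditivity of $t\mapsto t^q$, we arrive at
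\[
Y^2\le b^2+c^{2-q}Y^q,\qquad b=\big(C_0^2+C_1^2n^{1-q}+3n\sigma^2\big)^{1/2},\qquad c=C_2R_n^\nu n^{\frac{1-\nu}2}.
\]
If $Y>b+c$, then $q\le1$ would give $Y^2\le bY+cY<Y^2$. Therefore $Y\le b+c\le B_n$.
\end{proof}

\section{Conclusions}

The convergence of AdaGrad-Diff with exact Lipschitz-continuous gradients follows from two uses of one inequality. Tested at the current iterate, it bounds the weights. Tested at a minimizer and divided by the product of the weights, it gives the rate and weak convergence together. Smoothness enters only through $\norm{\bd^n}\le L\norm{\bs^n}$, and the square root in the stepsize plays no role.

\textbf{Future work.}
As in the original theorem, the constant in the $\mathcal O(n^{-1})$ rate depends on the limiting weights, and it would be useful to know its sharp dependence on $d$. The questions of \citet{bsp} on convergence of the iterates for $\nu<1$, and under stochastic interpolation, are not settled by our argument.

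\appendix
\section{A short proof of the lower bound for AdaGrad}

We recall the example of \citet{bsp,bspnote}. Given $p>2$ and $c\in\left]0,1\right[$, define $F\colon\R\to\R$ by
\[
F(0)=0,\qquad F'(x)=c\operatorname{sign}(x)\min\{|x|,1\}^{p-1},
\]
and split it as $f(x)=F(x)-x$ and $\varphi(x)=x$. Then $F_\star=0$, $f$ is convex, and $f'$ is bounded and Lipschitz, hence H\"older continuous with every exponent $\nu\in\left]0,1\right]$. The proximal AdaGrad iteration becomes
\[
x^{n+1}=x^n-\gamma_nF'(x^n),\qquad
\gamma_n=\frac{\eta}{\varepsilon+\big(\sum_{k=0}^nf'(x^k)^2\big)^{1/2}}.
\]
The next statement is Theorem~2.4 of \citet{bsp}, with an explicit constant. Like both earlier proofs, ours tracks $|x^n|^{2-p}$. A chord bound valid from the first step makes it unnecessary to show that $x^n\to0$ or to treat the early iterates separately.

\begin{theorem}[Lower Bound]
If $x^0\ne0$ and $0<\eta<\frac{1-c}{c(p-1)}$, then for every $n\ge1$
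\[
F(x^n)-F_\star\ge\frac cp\big(|x^0|^{2-p}+4\big)^{-\frac p{p-2}}\,n^{-\frac p{2(p-2)}}.
\]
\end{theorem}

\begin{proof}
Since $|f'|\ge1-c$, we have $c(p-1)\gamma_n\le1/\sqrt{n+1}$. If $x^n\ne0$, then $x^{n+1}=(1-\theta_n)x^n$, where $\theta_n=\gamma_nF'(x^n)/x^n$ satisfies
\[
0\le(p-1)\theta_n\le\frac{\min\{1,|x^n|^{p-2}\}}{\sqrt{n+1}}.
\]
In particular $\theta_n\le1/(p-1)<1$, so no iterate vanishes. The convex function $\theta\mapsto(1-\theta)^{2-p}$ equals $1$ at $0$ and $(1+\frac1{p-2})^{p-2}\le3$ at $1/(p-1)$. Between these points it is at most $1+2(p-1)\theta$, whence
\[
|x^{n+1}|^{2-p}\le|x^n|^{2-p}+\frac2{\sqrt{n+1}}.
\]
Summing gives $|x^n|\ge r_n:=\big((|x^0|^{2-p}+4)\sqrt n\big)^{-1/(p-2)}$ for $n\ge1$. As $r_n\le1$, we conclude that $F(x^n)\ge F(r_n)=c\,r_n^p/p$.
\end{proof}

Taking $p=4\alpha/(2\alpha-1)$ gives a lower bound of order $n^{-\alpha}$ for any prescribed $\alpha>1/2$, which yields Corollary~2.5 of \citet{bsp}.

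\end{document}
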